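# Synthesis of Nearly Optimal Interpolation Systems for Stationary Normal Fields of Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We show that the best linear interpolator of a stationary normal (Gaussian) field can be matched from a single record, with no knowledge of the covariance. The record need be wider than the interpolator only by a power of a logarithm. The field is real, has mean zero, and is observed on the lattice $\mathbb Z^d$. It may be a time series, a series observed in space-time, or a continuous-parameter process sampled at any mesh. Its spectral measure is arbitrary.

Parzen [1] expressed optimum smoothing and prediction systems through the reproducing-kernel inner product of the covariance. He also gave an iteration that synthesizes them for a covariance of any form, provided that it is known. In practice the covariance must be learned from the record to which the system is applied. We ask how much of Parzen's generality survives this necessity.

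The usual approach estimates the covariance, or an autoregression, and substitutes the estimate in the optimum formula. It is justified when the spectral density is sufficiently regular and is bounded away from zero and infinity ([2]–[4]). In spatial interpolation, or kriging, it is justified when the estimated model is close to the true one in the sense of equivalence or contiguity of measures ([5], [6]). Finite-sample theories of least squares require either a correct model [7] or a mixing condition [8]. Universal predictors for ergodic normal series [9] are consistent, but come with no uniform rate. Closest in aim is the adaptive filtering of Juditsky and Nemirovski [10] and Ostrovskii [11]. They recover signals that a filter of small norm reproduces well, and they measure the error against the level of an added white noise.

To our knowledge, no earlier result compares the interpolation error with the optimum error, as a ratio, uniformly over all spectra. Such a comparison cannot rest on consistent estimation of the covariance, since the field need not be ergodic. Moreover, the optimum error may be an arbitrarily small fraction of the variance, so that even a very rare gross error is ruinous.

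We consider two problems, whose answers are very different.

*Interpolation:* Observe the field on a cube of half-width $n$, except at the center, and estimate the missing value. Compare the mean-square error with that of the best linear interpolator of half-width $m$. For $n\ge Cm(\log n)^3$ we construct one rule for which the ratio is at most
$$1+C\,\frac mn\,(\log n)^{d+6}$$
for every spectral measure, where $C$ depends only on $d$ (Theorem 2.1). No rule guarantees less than $1+c(m/n)^d$ (Theorem 7.1). The width of record needed for a ratio tending to one is thus determined, up to logarithms, in every dimension. For $d=1$ the rate is also determined up to logarithms. For $d\ge2$ we leave the exact rate open.

*Prediction:* Observe $n\ge 2m$ consecutive values of a stationary normal series and predict the next. Every rule is worse than the best linear predictor of order $m$, for some such series, by a factor arbitrarily close to or exceeding $\exp(\lfloor m/2\rfloor^2/n)$ (Theorem 8.1). A record that makes ignorance of the covariance harmless for interpolation can therefore leave it almost exponentially costly for prediction.

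The method rests on one observation. A random filter with gain nearly one leaves the law of a stationary normal field nearly unchanged. The same filter turns an incorrect guess at the missing value into a noise that is nearly *independent* of the filtered field. The guess can then be corrected by minimizing a determinant.

Several ingredients are borrowed. Phase randomization is used for surrogate data [12], and random convolution in compressed sensing [13]. The regularized log-determinant is a known criterion for rank minimization [14]. Lemma 3.3 follows the pattern of Stein's calculations with superharmonic functions [15].

## 2. Interpolation with Unknown Covariance

Let $\{X(t),\,t\in\mathbb Z^d\}$ be a real stationary normal field with mean zero. Write $Q_r=\{-r,\dots,r\}^d$, and let
$$\sigma_m^2=\min_a E\Big[X(0)-\sum_{i\in Q_m\setminus\{0\}}a_iX(i)\Big]^2. \tag{2.1}$$
This is the error of the optimum system of [1] for the index set $Q_m\setminus\{0\}$. Throughout, $C$ and $c$ denote positive constants depending only on $d$.

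**THEOREM 2.1.** (*Interpolation for an arbitrary spectrum.*) *There is a constant $C$ with the following property. If $m\ge1$, $n\ge3$, and $n\ge Cm(\log n)^3$, there is a function $\hat X$ of $\{X(t),\,t\in Q_n\setminus\{0\}\}$, depending only on $d,m,n$, such that*
$$E[\hat X-X(0)]^2\le\Big\{1+C\,\frac mn(\log n)^{d+6}\Big\}\sigma_m^2 \tag{2.2}$$
*for every real stationary normal field with mean zero.*

The rule is constructed in Sections 4–6. Each of its steps is a minimization in one real variable or a linear least-squares fit. It uses auxiliary random numbers, which may be averaged out without increasing the error.

The theorem also bears on smoothing. Suppose that $X$ is a signal plus an independent white noise of unknown variance. For any estimate based on the punctured record, the mean-square errors for $X(0)$ and for the signal at $0$ differ by exactly that variance. Hence (2.2) bounds the excess error in both problems.

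*Example 2A.* (*Line spectra.*) Suppose that the spectral measure is carried by the zeros of a nonzero trigonometric polynomial $P$ with real coefficients. The filter $|P|^2/\int|P|^2$ shows that $\sigma_m=0$ once $m$ is large enough. The rule then recovers $X(0)$ exactly, with probability one, however close together the unknown frequencies may be.

*Example 2B.* (*Normality cannot be omitted.*) Let $d=1$ and $T>n$. Let $y$ be the sequence of period $T$ whose discrete Fourier transform is $1$ for $|\omega|<\pi/2$ and $0$ elsewhere. Obtain $y'$ by subtracting $1$ at the multiples of $T$. A random sign and a uniform random shift make each sequence a stationary series with mean zero and variance at most $1/T$.

The normalized filters $\sin^{2m}(\omega/2)$ and $\cos^{2m}(\omega/2)$ show that both series have $\sigma_m^2\le(2m+1)^24^{-m}/T$. When the shift is zero, the two punctured records coincide and the missing values differ by $1$. Any rule therefore has error at least $1/(4T)$ for one of the two series. The worst ratio is at least $4^{m-1}/(2m+1)^2$, *for every* $n$.

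The chief task is to show that a normal record almost never admits a second explanation of this kind.

## 3. Sample Covariance Matrices with One Unknown Observation

We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm and for cardinality, and $\|\cdot\|$ for the operator norm. Symmetric matrices are ordered as quadratic forms. The transfer function of a filter $u$ is $\hat u$. Integrals over frequency are normalized to total mass one, and $\delta_t$ is the unit impulse at $t$.

Put $N=|Q_n|$, $S=Q_{2m}$, and $M=|S|$. For an array $z$, define the forward and backward vectors
$$v_t=(z(t+i))_{i\in S},\qquad v_t'=(z(t-i))_{i\in S}.$$
For a finite set $W$, let $W^\circ=\{t:t+S\subset W\}$ and
$$G_W(z)=\tfrac12\sum_{t\in W}(v_tv_t^{\rm T}+v_t'v_t'^{\rm T}),\qquad D_t(z)=\tfrac12\big(z(t+i-j)+z(t-i+j)\big)_{i,j\in S}. \tag{3.1}$$
The matrix $D_t$ is symmetric. Its column with index $0$ is $w_t=(v_t+v_t')/2$.

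**LEMMA 3.1.** *Write $G=G_W(z)$ and $D_t=D_t(z)$, and let $t$ range over $W^\circ$.*

i. *If $y$ is supported in $W^\circ$, then*
$$G_W(z+y)=G+2\sum_t y(t)D_t+G_W(y),\qquad \inf|\hat y|^2\,I\le G_W(y)\le\sup|\hat y|^2\,I. \tag{3.2}$$

ii. *For every symmetric matrix $B$,*
$$D_t^2\le G,\quad \sum_tD_t^2\le MG,\quad\sum_tw_tw_t^{\rm T}\le G,\quad\sum_t(\operatorname{tr}BD_t)^2\le M\operatorname{tr}BGB. \tag{3.3}$$

iii. *If $\lambda>0$, $A=(G+\lambda I)^{-1}$, and $\tau=\operatorname{tr}A$, then*
$$\sum_t(\operatorname{tr}AD_t)^2\le M\tau,\qquad\sum_t|A^{1/2}D_tA^{1/2}|^2\le M\tau. \tag{3.4}$$

iv. *If $u$ is supported in $Q_r$, then $G_W(u*z)\le\sup|\hat u|^2\,G_{W+Q_r}(z)$.*

PROOF. The identity in (3.2) follows by expanding (3.1). The bounds in (3.2) and part iv follow from Parseval's formula, since filters commute.

Column $j$ of $D_t$ is $d_{tj}=(v_{t-j}+v_{t+j}')/2$, and
$$d_{tj}d_{tj}^{\rm T}\le\tfrac12(v_{t-j}v_{t-j}^{\rm T}+v_{t+j}'v_{t+j}'^{\rm T}).$$
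The sum of the right side over $j$ for fixed $t$, or over $t$ for fixed $j$, is at most $G$. This gives the first three inequalities of (3.3). For the fourth, sum $(\operatorname{tr}BD_t)^2\le M\sum_j(Bd_{tj})_j^2$ over $t$.

Finally, (3.4) follows from (3.3), from $AGA\le A$, and from $|A^{1/2}D_tA^{1/2}|^2=\operatorname{tr}(AD_tAD_t)\le|AD_t|^2$. ∎

For a nonnegative definite matrix $G$ we shall also use
$$h(G)=\frac1{\operatorname{tr}G^{-1}}=\min\{\operatorname{tr}BGB^{\rm T}:\operatorname{tr}B=1\}, \tag{3.5}$$
which is zero if $G$ is singular. The second expression shows that $h$ is monotone, homogeneous, and superadditive.

**LEMMA 3.2.** (*Filters with gain nearly one.*) *Let $u$ be a fixed real filter of finite support with $\big||\hat u|^2-1\big|\le1/N$. For every Borel set $\mathcal B$ of arrays on $Q_n$,*
$$P[u*X\in\mathcal B]\le2P[X\in\mathcal B]^{1/2}.$$

PROOF. By the spectral representation, the covariance matrix of $u*X$ on $Q_n$ lies between $1-1/N$ and $1+1/N$ times that of $X$. The two normal laws therefore have the same support. If $1+\kappa_i$ are the relative eigenvalues, the density ratio has second moment
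$$\prod_i(1-\kappa_i^2)^{-1/2}\le(1-N^{-2})^{-N/2}\le2.$$
Apply Schwarz's inequality. ∎

**LEMMA 3.3.** (*Effect of white noise on an arbitrary array.*) *Let $a$ be any fixed array. Let $\xi$ consist of independent standard normal variables on $L\ge40M$ sites of $W^\circ$, and vanish elsewhere. Then*
$$E\big[\operatorname{tr}G_W(a+\xi)^{-1}\big]^{10}\le C.$$

PROOF. Use the notation of Lemma 3.1 with $z=a+\xi$ and $\lambda>0$. Let $t$ range over the $L$ sites, and put $f_t=\operatorname{tr}AD_t$ and $\partial_t=\partial/\partial\xi(t)$. Since $\partial_tG=2D_t$ and $\partial_tD_t=I$,
$$\partial_tf_t=\tau-2\operatorname{tr}(AD_tAD_t),\qquad\partial_t\tau=-2\operatorname{tr}A^2D_t.$$
By (3.3) and (3.4),
$$\sum\partial_tf_t\ge(L-2M)\tau,\qquad\sum f_t^2\le M\tau,\qquad\sum(\partial_t\tau)^2\le4M\tau^3.$$
All these functions are bounded, because $\tau\le M/\lambda$. Integration by parts against the normal density gives
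$$E\Big[\tau^9\sum\xi(t)f_t\Big]=E\Big[\tau^9\sum\partial_tf_t+9\tau^8\sum f_t\,\partial_t\tau\Big]\ge(L-20M)E\tau^{10}.$$
By Hölder's inequality the left side is at most $C\sqrt{ML}\,(E\tau^{10})^{19/20}$. Hence $E\tau^{10}\le C(M/L)^{10}$. Let $\lambda$ decrease to zero. ∎

## 4. Preliminary Location of the Missing Value

We now fix the parameters of the rule. With sufficiently large constants $C_1,C_2$, let
$$\ell=\lceil C_1m(\log N)^{2/d}\rceil,\qquad L=|Q_\ell|,\qquad J=\lceil C_2\log N\rceil,$$
$$W_1=Q_{J\ell+2m},\qquad W_2=Q_{2J\ell+2m},\qquad n_0=2J\ell+4m.$$
Thus $L/(M\log^2N)$ is as large a constant as we please. Under the hypothesis of Theorem 2.1,
$$n_0\le Cm(\log n)^{1+2/d},\qquad n_0\le n/4. \tag{4.1}$$
This section and the next use only observations in $Q_{n_0}$.

For the analysis, fix any number $\sigma>\sigma_m$. Let $p_*$, supported in $Q_m$ with $p_*(0)=1$, be an optimum error filter in (2.1). By convexity and the evenness of the covariance, we may take $p_*$ even. The field $Y=p_**X$ has variance $\sigma_m^2$. We call an event *negligible* if its probability is at most $CN^{-46}$.

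Let $X^x$ be the record with the number $x$ inserted at the origin. Let $\mu(x)^2$ be the least eigenvalue of $G_{W_2}(X^x)$. For each $q$, the expression $(q^{\rm T}G_{W_2}(z)q)^{1/2}$ is a seminorm in $z$, equal to $|q|$ at $z=\delta_0$. Hence $\mu$ has Lipschitz constant one and tends to infinity with $|x|$.

*First step of the rule.* Let $x_0$ be the least minimizer of $\mu$. Let $\rho_0$ be the least integral power of $2$ not less than $N^{10}\mu(x_0)$, with $\rho_0=0$ if $\mu(x_0)=0$.

**THEOREM 4.1.** (*Location to within a power of $N$.*) *Put $\Delta_0=x_0-X(0)$ and $Z=|\Delta_0|+\rho_0$. Then $(EZ^4)^{1/4}\le CN^{11}\sigma$. Outside a negligible event,*
$$Z\le N^{23}\sigma,\qquad|\Delta_0|\le\max(\rho_0,\sigma/N). \tag{4.2}$$

PROOF. We first show that, for fixed $\Delta\ne0$ and $\varepsilon>0$,
$$P[\mu(X(0)+\Delta)\le\varepsilon|\Delta|]\le CN^{20}\varepsilon^{10}. \tag{4.3}$$
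Let $\xi$ be standard white noise on $Q_\ell$, independent of $X$. Put $\gamma=1/(8N^2)$ and $u=\delta_0+\gamma\xi$. The event $\Omega=\{\sum|\xi(t)|\le2N\}$ has probability at least $1/2$, and on it $u$ satisfies the hypothesis of Lemma 3.2.

If both $\Omega$ and the event in (4.3) occur, Lemma 3.1(iv) shows that
$$G_{W_1}(u*X+\Delta\delta_0+\Delta\gamma\xi)$$
has an eigenvalue at most $2\varepsilon^2\Delta^2$. Apply Lemma 3.2 for fixed $\xi$, and then Jensen's inequality. The probability in (4.3) is at most
$$4P\big[G_{W_1}(X+\Delta\delta_0+\Delta\gamma\xi)\text{ has an eigenvalue}\le2\varepsilon^2\Delta^2\big]^{1/2}.$$
Now condition on $X$. Lemma 3.3 and Markov's inequality bound the probability under the square root by $C(\varepsilon/\gamma)^{20}$. This proves (4.3).

Using a grid of spacing $\varepsilon s$ and the Lipschitz property of $\mu$, we obtain for all $s>0$ and $\varepsilon\le1$
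$$P\big[\mu(X(0)+\Delta)\le\varepsilon s\text{ for some }s\le|\Delta|\le2s\big]\le CN^{20}\varepsilon^9. \tag{4.4}$$

Since $|p_*|\ge1$, we have $\mu(x_0)^2\le\mu(X(0))^2\le\sum_{t\in W_2}Y(t)^2$. Thus $E\mu(x_0)^9\le C(N\sigma)^9$. For $s\ge N\sigma$, take $\varepsilon=(N\sigma/s)^{1/2}$ in (4.4). Then
$$P[s\le|\Delta_0|\le2s]\le P[\mu(x_0)>\varepsilon s]+CN^{20}\varepsilon^9\le CN^{20}(N\sigma/s)^{9/2}.$$
Summation over $s=2^iN\sigma$ gives $E\Delta_0^4\le CN^{24}\sigma^4$. Also $\rho_0\le2N^{10}\mu(x_0)$. The moment bound on $Z$ follows, and Markov's inequality gives the first part of (4.2).

Finally, suppose that $\sigma/N\le|\Delta_0|\le N^{23}\sigma$ and $|\Delta_0|>\rho_0$. Then the event in (4.4) occurs with $\varepsilon=2N^{-10}$ for one of $C\log N$ fixed values of $s$. This has probability at most $CN^{-70}\log N$. ∎

## 5. Iterative Evaluation of the Missing Value

The interval $x_0\pm\rho_0$ may be too long by a power of $N$. We shorten it by repeated halving, after passing the record through a filter with random phase.

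Let $\zeta_j$, $j\in Q_\ell$, be standard normal variables, independent of one another and of $X$. Put
$$\varphi(\omega)=\Big(\frac{4\log N}{L}\Big)^{1/2}\sum_{j\in Q_\ell}\zeta_j\sin(j\cdot\omega),\qquad\hat u(\omega)=\sum_{k=0}^J\frac{(i\varphi(\omega))^k}{k!}. \tag{5.1}$$
The filter $u$ is real and is supported in $Q_{J\ell}$. Define
$$\Gamma(x)=G_{W_1}(u*X^x).$$

*Second step of the rule.* For $k=0,1,\dots$, put $\rho_k=2^{-k}\rho_0$ and $\lambda_k=400\rho_k^2$. Stop if $\rho_k=0$, if $k=\lceil25\log_2N\rceil$, or if
$$\rho_k^2\operatorname{tr}(\Gamma(x_k)+\lambda_kI)^{-1}\le1/900. \tag{5.2}$$
Otherwise let $x_{k+1}$ be the least minimizer of
$$\det(\Gamma(x)+\lambda_kI),\qquad|x-x_k|\le\rho_k. \tag{5.3}$$
Denote the values of $x_k$ and $\rho_k$ at stopping by $x^*$ and $R$.

Call the origin *regular* if
$$|x^*-X(0)|\le R\quad\text{and}\quad R^2\le h(G_{W_2}(X))/300. \tag{5.4}$$

**THEOREM 5.1.** (*Convergence of the iteration.*)
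$$E\big[(|x^*-X(0)|+R)^2;\ \text{the origin is not regular}\big]\le C\sigma^2/N. \tag{5.5}$$

PROOF. *The filter.* The polynomial $\varphi$ has degree at most $\ell$ in each variable, and variance at most $4\log N$ at each point. By Bernstein's inequality, its supremum is at most twice its maximum on a grid of $CN$ points. Hence, for large $C_2$, the complement of $\Omega_0=\{\sup|\varphi|\le J/6\}$ is negligible. On $\Omega_0$, Taylor's formula gives $|\hat u-e^{i\varphi}|\le2^{-J}$, so that Lemma 3.2 applies.

*An estimate for fixed arrays.* For an array $z$ and $\lambda>0$, write
$$A=(G_{W_1}(z)+\lambda I)^{-1},\qquad\tau=\operatorname{tr}A,\qquad D=\sum_tu(t)D_t(z).$$
We claim that, for fixed $z$ and $\lambda$, the probability that $\Omega_0$ occurs and
$$|\operatorname{tr}AD|\le\sqrt\tau/300,\qquad|A^{1/2}DA^{1/2}|\le\sqrt\tau/300 \tag{5.6}$$
fails is at most $N^{-100}$.

Regard $y_t=(\operatorname{tr}AD_t,\,A^{1/2}D_tA^{1/2})$ as a Euclidean vector for $t\in Q_{J\ell}$, and put $y_t=0$ otherwise. By (3.4), $|y|^2=\sum|y_t|^2\le2M\tau$. Let $u^\circ$ have transfer function $e^{i\varphi}$, and let $F=\sum u^\circ(t)y_t$.

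To bound the mean of $F$, note that
$$\operatorname{Var}\varphi(\omega)=2\log N\,\Big\{1-L^{-1}\sum_{j\in Q_\ell}e^{2ij\cdot\omega}\Big\}.$$
The average in braces has mean square $1/L$. Therefore $\operatorname{Var}\varphi\ge\log N$ outside a set of frequencies of measure at most $4/L$. It follows that
$$|Eu^\circ|^2=\int e^{-\operatorname{Var}\varphi}\le5/L,\qquad|EF|\le(5/L)^{1/2}|y|.$$

By Parseval's formula, $\zeta\mapsto u^\circ$ has Lipschitz constant at most $a=(4\log N/L)^{1/2}$. Recall that a function of a standard normal vector with Lipschitz constant $b$ has variance at most $b^2$, and exceeds its mean by $bs$ with probability at most $e^{-s^2/2}$ (see [16]). The first fact, applied to each coordinate of $F$, gives $E|F-EF|^2\le a^2|y|^2$. The second, applied to $|F-EF|$, then gives
$$|F|\le C\log N\,(M\tau/L)^{1/2}\le\sqrt\tau/600$$
with probability at least $1-N^{-100}$, if $C_1$ is large. On $\Omega_0$, replacing $u^\circ$ by $u$ changes $F$ by at most $2^{-J}|y|\le\sqrt\tau/600$. This proves the claim.

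*Passage to the filtered field.* We need (5.6) for $z=u*X$, which depends on $u$. Apply Lemma 3.2 for fixed $\zeta$ to the set of arrays for which (5.6) fails, and then use Jensen's inequality and the claim. On $\Omega_0$, failure for $z=u*X$ has probability at most $2N^{-50}$.

Outside a negligible event we may therefore assume that $\Omega_0$ and (4.2) hold, and that (5.6) holds for $z=u*X$ and every $\lambda=400\rho^2$ with $\rho$ a power of $2$ in $[\sigma/N,N^{23}\sigma]$.

*One halving.* Suppose that $\rho_k\ge\sigma/N$ and $|x_k-X(0)|\le\rho_k$. Take $z=u*X$ and $\lambda=\lambda_k$, and put $\tilde G=G_{W_1}(z)$. For $x$ in the interval (5.3), the number $\Delta=x-X(0)$ satisfies $|\Delta|\le\sqrt\lambda/10$. By (3.2),
$$\Gamma(x)=\tilde G+2\Delta D+\Delta^2U,\qquad0.9I\le U=G_{W_1}(u)\le1.1I.$$

Let $B=A^{1/2}(2\Delta D+\Delta^2U)A^{1/2}$. Schwarz's inequality gives
$$2|q^{\rm T}Dq|\le2(q^{\rm T}\tilde Gq)^{1/2}(q^{\rm T}Uq)^{1/2}\le1.05\,\lambda^{-1/2}q^{\rm T}(\tilde G+\lambda I)q,$$
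so that $\|B\|\le1/8$. From (5.6) and $|A|^2\le\tau/\lambda$ we also have $|B|\le|\Delta|\sqrt\tau/8$. Consequently
$$\log\frac{\det(\Gamma(x)+\lambda I)}{\det(\tilde G+\lambda I)}\ge\operatorname{tr}B-|B|^2\ge-\frac{|\Delta|\sqrt\tau}{150}+0.8\,\Delta^2\tau. \tag{5.7}$$
The trace in (5.2) lies between $8\tau/9$ and $8\tau/7$. There are two cases.

If (5.2) fails, then $\tau^{-1/2}\le33\rho_k$. Since $X(0)$ competes in (5.3), the left side of (5.7) is nonpositive at $x_{k+1}$. Hence
$$|x_{k+1}-X(0)|\le\tau^{-1/2}/100\le\rho_{k+1}.$$

If (5.2) holds, then $\rho_k^2\tau\le1/800$ and $\lambda\tau\le1/2$. Every eigenvalue of $\tilde G$ is then at least $\lambda$, so that $\operatorname{tr}\tilde G^{-1}\le2\tau$ and $\rho_k^2\le h(\tilde G)/400$. Lemma 3.1(iv) gives $\tilde G\le1.1G_{W_2}(X)$, so the origin is regular.

*Conclusion.* By (4.2), the limit on the number of steps is not reached while $\rho_k\ge\sigma/N$. By induction, either the origin is regular, or the iteration reaches an index at which both $\rho_k$ and $|x_k-X(0)|$ are at most $\sigma/N$. In the latter case the later steps move $x_k$ by at most $2\rho_k$, so that $|x^*-X(0)|+R\le4\sigma/N$.

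On the negligible event we still have $|x^*-X(0)|+R\le3Z$. By Theorem 4.1 and Schwarz's inequality, that event contributes at most $CN^{22}\sigma^2N^{-23}$ to (5.5). ∎

## 6. General Solution of the Interpolation Problem

At a regular site, the missing value is now known accurately enough to be used in fitting a filter. Let $W=Q_b$ with $b=\lfloor n/2\rfloor-m$.

*Third step of the rule.* For each $s\in W$, minimize $p^{\rm T}G_{W-s}(X^{x^*})p$ subject to $p_0=1$, taking the minimizer of least norm. Let $\hat X_s$ be the point of $[x^*-R,\,x^*+R]$ nearest to
$$-\tfrac12\sum_{i\in S\setminus\{0\}}p_i\{X(i)+X(-i)\}. \tag{6.1}$$
Let $\hat X$ be the average of the $\hat X_s$. All observations used lie in $Q_n\setminus\{0\}$.

PROOF OF THEOREM 2.1. By stationarity, the error of $\hat X_t$ has the same law as the error $\eta_t$ obtained when the value at $t$ is withheld and the fixed window $W$ is used. By convexity,
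$$E[\hat X-X(0)]^2\le|W|^{-1}E\sum_{t\in W}\eta_t^2. \tag{6.2}$$
Let $x_t^*$, $R_t$, and regularity refer to the first two steps carried out at $t$. By Theorem 5.1, irregular sites contribute at most $C\sigma^2/N$ to (6.2). At a regular site, $|\eta_t|\le2R_t$.

*The size of the intervals.* Put $N_0=|W_2|$, and let $R_*$ be the largest $R_t$ over the regular sites of $W$, or zero if there are none. In (3.5), take the matrix whose row $j$ is $p_*(\cdot-j)/|Q_m|$ for $j\in Q_m$ and is zero otherwise. Together with (5.4) this gives
$$R_*^2\le\frac{N_0}{|Q_m|}\max_{t\in Q_n}Y(t)^2,\qquad ER_*^2\le C(n_0/m)^d\sigma^2\log n. \tag{6.3}$$

Call $t$ *deep* if $t+W_2\subset W$. The proportion of sites of $W$ that are not deep is at most $Cn_0/n$. Let $\sum'$ denote summation over deep regular sites. We shall prove, for every realization, that
$$\sum{}'\eta_t^2\le\sum_{t\in W}Y(t)^2+48N_0R_*^2. \tag{6.4}$$

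Put $G=G_W(X)$. If $G$ is singular, then $R_t=0$ at every deep regular site, and (6.4) is trivial. Otherwise let $e$ be the coordinate vector with index $0$, and put
$$A=G^{-1},\quad\tau=\operatorname{tr}A,\quad\alpha=e^{\rm T}Ae,\quad p=Ae/\alpha,\quad r_t=p^{\rm T}w_t.$$
Thus $p$ is the filter fitted to the complete record, and $r_t$ is its residual. We have $|Ae|^2\le\tau\alpha$. By (3.3) and the minimizing property of $p$,
$$\sum{}'r_t^2\le\frac1\alpha\le\sum_{t\in W}Y(t)^2,\qquad\sum{}'|D_tp|^2\le\frac M\alpha,\qquad|p|^2\le\frac\tau\alpha. \tag{6.5}$$
Since $G_{t+W_2}\le G$ and $\sum'G_{t+W_2}\le N_0G$, the properties of $h$ give
$$R_t^2\tau\le\frac1{300},\qquad\sum{}'R_t^2\le\frac{N_0}{300\,\tau}. \tag{6.6}$$

If $\tau\ge N_0\alpha$, then $\sum'\eta_t^2\le4\sum'R_t^2\le1/\alpha$, and (6.4) holds. Assume from now on that $\tau<N_0\alpha$.

*The effect of the inserted value.* At a deep regular site, put $\Delta=x_t^*-X(t)$. The rule uses $G+H$ in place of $G$, where $H=2\Delta D_t+\Delta^2I$. From $D_t^2\le G$ and (6.6),
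$$\sqrt\tau\,\|A^{1/2}H\|\le2R_t\sqrt\tau+R_t^2\tau\le1/8.$$
Hence $A'=(G+H)^{-1}$ exists, lies between $8A/9$ and $8A/7$, and satisfies $\|A'H\|\le1/7$.

Let $\alpha'=e^{\rm T}A'e$ and $p'=A'e/\alpha'$. The error of (6.1) is, up to sign, $p'^{\rm T}w_t$. The identity $A'=(I-A'H)A$ yields
$$p'^{\rm T}w_t-r_t=-\frac\alpha{\alpha'}(w_t-r_te)^{\rm T}A'Hp.$$
It also shows that $|A'y|\le\frac87|Ay|$ for every $y$. Therefore $|p'^{\rm T}w_t|\le|r_t|+\kappa_t$, where
$$\kappa_t=2\beta_t\big(2R_t|D_tp|+R_t^2|p|\big),\qquad\beta_t=|A(w_t-r_te)|.$$
By (3.3) and (6.5), $\sum'\beta_t^2\le2\tau+2|Ae|^2/\alpha\le4\tau$. Schwarz's inequality, (6.5), (6.6), and $M\le N_0$ now give
$$\sum{}'R_t\kappa_t\le4R_*^2\sqrt\tau\Big(2\sqrt{M/\alpha}+\sqrt{N_0/\alpha}\Big)\le12N_0R_*^2.$$

Projection on an interval containing $X(t)$ cannot increase the error. Thus $|\eta_t|\le\min(2R_t,|r_t|+\kappa_t)$, which implies $\eta_t^2\le r_t^2+4R_t\kappa_t$. Summation proves (6.4).

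*Conclusion.* Combine (6.2), (6.3), and (6.4), and use $N_0/|W|\le Cn_0/n$. We obtain
$$E[\hat X-X(0)]^2\le\sigma_m^2+C\sigma^2\Big\{\frac{n_0}n\Big(\frac{n_0}m\Big)^d\log n+\frac1N\Big\}.$$
By (4.1), the expression in braces is at most $C(m/n)(\log n)^{d+6}$. The rule does not depend on $\sigma$, so we may let $\sigma$ decrease to $\sigma_m$. ∎

## 7. A Lower Bound for Interpolation

**THEOREM 7.1.** (*The cost of an unknown covariance.*) *Let $1\le m\le n$. For every estimate $\hat X$ based on $\{X(t),\,t\in Q_n\setminus\{0\}\}$, there is a stationary normal field with mean zero and $\sigma_m=1$ such that*
$$E[\hat X-X(0)]^2\ge1+c(m/n)^d.$$

PROOF. We use the integration by parts that underlies the van Trees inequality [17]. Let $r=\lceil m/2\rceil$, and put
$$\Phi(\omega)=\prod_{l=1}^d\Big|\frac1r\sum_{j=0}^{r-1}e^{ij\omega_l}\Big|^2,\qquad g_k(\omega)=\tfrac12\cos(r\omega_1)\Big\{\Phi\Big(\omega-\frac{2\pi k}r\Big)+\Phi\Big(\omega+\frac{2\pi k}r\Big)\Big\}$$
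for $k\in\{0,\dots,r-1\}^d$. Each $g_k$ is real and even, with Fourier coefficients supported in $Q_m\setminus\{0\}$. Elementary properties of the Fejér kernel give
$$\sum_k|g_k|\le1,\qquad\int|g_k|\le r^{-d},\qquad\int g_k^2\ge cr^{-d}. \tag{7.1}$$

Give the parameters $\theta_k$ independent prior densities $2\cos^2\pi\theta_k$ on $[-\frac12,\frac12]$. Let $X$ have spectral density $f=(1-\sum\theta_kg_k)^{-1}$, which lies between $2/3$ and $2$. Let $a_k$ be the output at the origin of the filter with transfer function $g_k$, and put $\psi=\sum\theta_ka_k$. Given $\theta$, the variable $X(0)-\psi$ has variance one and is independent of $\{X(t),\,t\ne0\}$. Hence $\sigma_m=1$, and the Bayes risk of $\hat X$ is $1+E(\hat X-\psi)^2$.

Let $q$ be the joint density of $\theta$ and the observations, and put $V=\sum a_k\,\partial\log q/\partial\theta_k$. If the risk is finite, integration by parts in $\theta$ gives
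$$E[(\hat X-\psi)V]=E\sum a_k^2\ge c. \tag{7.2}$$
By Schwarz's inequality, it suffices to prove that $EV^2\le CNr^{-d}$.

Fix $\theta$, and write the observations as $\Sigma^{1/2}\xi$, with $\xi$ standard normal. Then $a_k=b_k^{\rm T}\xi$. By (7.1), the Gram matrix of the $b_k$ has norm at most $2r^{-d}$, and $\sum|b_k|^2\le2$. The part of $V$ arising from the prior therefore has mean square at most $C$.

The other part is
$$\sum_k(b_k^{\rm T}\xi)(\xi^{\rm T}B_k\xi-\operatorname{tr}B_k),\qquad B_k=\tfrac12\Sigma^{-1/2}\frac{\partial\Sigma}{\partial\theta_k}\Sigma^{-1/2}.$$
The matrix $\partial\Sigma/\partial\theta_k$ is a compression of multiplication by $g_kf^2$. The square of a compression is at most the compression of the square. Hence $\sum B_k^2\le CI$ and $\sum|B_k|^2\le CN$. Separating the Hermite components of degrees three and one bounds the mean square of this part by
$$6\Big|\sum b_k\otimes B_k\Big|^2+4\Big|\sum B_kb_k\Big|^2\le12r^{-d}\sum|B_k|^2+4\Big\|\sum B_k^2\Big\|\sum|b_k|^2\le CNr^{-d}.\qquad∎$$

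## 8. Comparison with the Prediction Problem

With known covariance, prediction and interpolation are solved by the same projection formula. With unknown covariance, they need records of different orders of length. A quadratic dependence on the order of integration is known for least-squares prediction of integrated series [18]. The following bound holds for stationary series and for every rule.

**THEOREM 8.1.** (*Exponential cost of prediction.*) *Let $m\ge2$, $n\ge2m$, and $k=\lfloor m/2\rfloor$. For every predictor $\hat X$ based on $X(1),\dots,X(n)$,*
$$\sup E[\hat X-X(n+1)]^2\ge e^{k^2/n}, \tag{8.1}$$
*where the supremum is over stationary normal autoregressive schemes of order $2k$ with mean zero and innovation variance one. For each such scheme, the best linear predictor of order $m$ has error one.*

PROOF. *Reduction to regression.* Fix $0<\omega_1<\dots<\omega_k<\pi$. Let $\Pi(x)=\prod_j(x-2\cos\omega_j)$, and let $\Lambda_j$ be the Lagrange basis polynomials at its zeros. Put
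$$P_0(z)=z^k\Pi(z+z^{-1}),\qquad H_j(z)=z^k\Lambda_j(z+z^{-1}),\qquad P=P_0-\eta\sum_j\theta_jH_j.$$
For fixed $\theta\in\mathbb R^k$ and small $\eta>0$, we have $P(0)=1$, and $P$ has simple zeros on the unit circle near $e^{\pm i\omega_j}$. With $B$ the backward shift and $\rho=1-\eta^2$, let $X$ be the stationary solution of $P(\rho B)X=\varepsilon$, where $\varepsilon$ is standard normal white noise.

As $\eta\to0$, the spectral measure $\eta^2|P(\rho e^{i\omega})|^{-2}d\omega$ converges to positive masses at $\pm\omega_j$ that do not depend on $\theta$. This follows by comparison with the Poisson kernel near each zero. Thus $\eta X$ converges in covariance to a sum $U=\sum U_j$ of independent normal sinusoids. Its covariances with $\varepsilon$ at fixed lags tend to zero. Consequently $Y=P_0(\rho B)X$ converges jointly with $\eta X$ to
$$Y_\infty(t)=\sum_j\theta_jU_j(t-k)+\varepsilon(t), \tag{8.2}$$
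with $U$ independent of $\varepsilon$.

By a transformation not involving $\theta$, the original problem is that of predicting $Y(n+1)$ from
$$\eta X(1),\dots,\eta X(2k),\quad Y(2k+1),\dots,Y(n).$$
The limiting joint normal law is nonsingular, so convergence holds in total variation. In the limit, $U(1),\dots,U(2k)$ determine all the $U_j$. Hence (8.2) is a linear regression with observed regressors.

Give $\theta$ the prior $N(0,s^2I)$, and truncate the squared error at $T$. By bounded convergence, the supremum in (8.1) is at least the Bayes risk of the limiting problem. The values of $\theta$ for which $\eta$ is not small enough have prior probability tending to zero.

The posterior law of $Y_\infty(n+1)$ is normal, so its mean is optimal for the truncated loss. Letting first $T$ and then $s$ tend to infinity bounds the supremum below by $1+Eg$, where
$$g=\sup\Big\{y(n+1)^2:\ \sum_{t=2k+1}^ny(t)^2\le1,\quad y\in\operatorname{span}\{\cos(\omega_jt+\phi_j):j\le k\}\Big\}, \tag{8.3}$$
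and the phases $\phi_j$ are independent and uniform.

*Coalescence of the frequencies.* Take $\omega_j=j\delta$ and let $\delta\to0$. The Wronskian at $x=0$ of the functions $\cos(jx+\phi_j)$ is a trigonometric polynomial in the phases. When every phase is $\pi/4$, it is a nonzero multiple of a Vandermonde determinant. It is therefore nonzero with probability one.

There are then linear combinations of these functions equal to $x^i+O(x^k)$ for each $i<k$. The span in (8.3) consequently converges to the polynomials of degree less than $k$.

Put $\nu=n-2k$. For this limiting span, $1+g$ is the ratio of the Gram determinants on $\nu+1$ and on $\nu$ consecutive integers. The monic orthogonal polynomial of degree $j$ on $\nu$ consecutive integers has squared norm $c_j(\nu+j)!/(\nu-j-1)!$, with $c_j$ independent of $\nu$ ([19], Sec. 2.8). By Fatou's lemma, the supremum in (8.1) is at least
$$\prod_{j=0}^{k-1}\frac{\nu+1+j}{\nu-j}\ge\exp\sum_{j=0}^{k-1}\frac{2j+1}n=e^{k^2/n}.\qquad∎$$

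For a direct comparison, take $d=1$ and $m=\lfloor n/(\log n)^8\rfloor$. By Theorem 2.1, one interpolation rule has error ratio $1+O(1/\log n)$, uniformly over all spectra. By Theorem 8.1, the worst error ratio of every prediction rule is at least $\exp\{cn/(\log n)^{16}\}$.
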